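# Five Quarters Is Optimal: Stable Matching Repair with Lookahead and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

After an announced change in a matching market, a platform holds unequal numbers of valid observations on its edges. It must raise them, one matching per round, to a dyadic count $b$ that it does not know in advance. Sun et al. (2026) certify the new stable matching within $c_bL+d(1+\log_2 b)$ rounds. Here $L$ is the residual endpoint load at $b$, $d$ bounds the reporting delay, and $c_b\uparrow1.6066\ldots$ is sharp for their schedule. We show that the best coefficient over all schedules is exactly $5/4$. Our policy, lookahead residual repair (LRR), uses idle endpoints to collect observations for later targets and never pauses for feedback. Under the same assumptions, on every market and for every history, it certifies within $\frac54L+O(\log L)+d$ rounds. Conversely, no adaptive or randomized policy with the same certificate interface has a coefficient below $5/4$. A bounded-lookahead version comes arbitrarily close to $5/4$ and keeps a sample bound over evidence lifetimes.

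## 1 Introduction

When some utilities in a matching market change, the observations on the other edges remain useful. The platform needs only enough new evaluations to certify the new requester-optimal stable matching. Each round's evaluations must form a matching, and their results may arrive late.

Sun et al. (2026) formalize this problem and propose residual-load repair (RLR) and a monitored variant, RLR-P. Both raise all counts to $1,2,4,\ldots$ in turn and wait for feedback after each target. Let $b$ be the dyadic count that suffices for certification. Let $L$ be the largest total deficit to $b$ at one participant, and let $\Delta_E$ be the maximum degree. Their residual-load theorem bounds the repair time by
$$
\min\{c_bL,\ b\Delta_E\}+d(1+\log_2b),\qquad c_b=\frac1b+\sum_{k=1}^{\log_2b}\frac1{2^k-1}.\tag{1}
$$

**Why finishing one target at a time is wasteful.** A planner who knew $b$ could issue everything in $L$ rounds. RLR loses a factor because each target may have a different bottleneck. While the current bottleneck works, the next one may be idle, although its future deficits are already known. Using this idle time is delicate, since an early evaluation also occupies a second endpoint, which may have more urgent work. We therefore ask: *how close to $L$ can one schedule come, for all possible values of $b$ at once?*

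First, we prove that the coefficient $5/4$ is achievable. LRR plans all targets together with a small linear program and certifies within
$$
\min\{\tfrac54L,\ b\Delta_E\}+O(\log L)+d
$$
rounds (Theorem 2). The main step is to show that this program is always feasible (Theorem 1).

Second, we prove that $5/4$ cannot be improved (Theorem 3). The lower bound covers adaptive and randomized policies and holds at arbitrarily large loads.

Third, we control the costs of looking ahead. Looking only $w$ doublings ahead gives the coefficient $\frac54(1+2^{-w})$ and a lifetime sample bound. For small loads, a list-coloring schedule has coefficient $3/2$ and no rounding term (Proposition 1).

## 2 Related work

Deferred acceptance is due to Gale and Shapley (1962), and Liu et al. (2020) study it under bandit feedback. Fixed-confidence identification of stable matchings is treated by Athanasopoulos et al. (2025, 2026) and Pagare et al. (2025). The closest work is Sun et al. (2026). We take from it the model, the load benchmark, the use of complete prefixes, and the lifetime accounting. Its tightness example concerns only schedules that finish one target before starting the next. We know of no earlier improvement of (1).

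Nested demands also arise in coflow scheduling, where greedy allocation completes each prefix within twice its load. Our program is an instance of the deadline linear program of Im et al. (2019) and Rohwedder and Schnaars (2025). Our rounding is a simple form of the latter's argument, which follows Beck and Fiala (1981). Cherniavskii et al. (2026) obtain further coflow approximations through iterated rounding and stable matchings. That literature approximates a weighted sum of completion times. The new point here is that, for residual demands, the deadlines "$5/4$ times the load" are all feasible together, and smaller multiples are not.

Cohen et al. (2019) study online edge coloring with unknown maximum degree. There the future edges are hidden, whereas here only the stopping point is. Our dual proof splits the value of an edge between its endpoints, an idea familiar from online matching (Devanur et al., 2013). Proposition 1 is a direct application of a theorem of Borodin et al. (1997), which extends Galvin (1995).

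## 3 Problem formulation

We use the model of Sun et al. (2026). There are $N$ requesters and $K\ge N$ providers, joined by a public nonempty bipartite edge set $E$. Providers have public strict priorities. Requester utilities $\mu_e\in[-1,1]$ are unknown, and being unmatched has utility zero. In each round the platform may evaluate the edges of any one matching.

**Assumption 1 (Rewards).** An evaluation of $e$ yields a reward in $[-1,1]$. Given the past, it has mean $\mu_e$ and $\sigma$-sub-Gaussian noise.

**Assumption 2 (Delays).** An evaluation issued in round $t$ reports by the end of round $t+d$. The delay may depend on the reward. Pending evaluations use no capacity.

**Assumption 3 (Announced changes).** Means are constant within epochs, and both means and epochs are fixed in advance. Each epoch begins with a notice listing every changed edge, and possibly others. A *lifetime* of an edge runs from one notice listing it to the next. Its observations are kept throughout that lifetime.

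The goal in epoch $h$ is to output $\mathrm{DA}(\mu_h)$, the outcome of requester-proposing deferred acceptance under a fixed tie rule. As in (1), guarantees concern repairs that start with nothing pending and are not interrupted by another notice.

## 4 Certificates and valid evidence

A *sound oracle* receives a box of utility vectors. It either declines or returns a matching that equals the DA outcome throughout the box. A number $\rho_h>0$ is a *resolution radius* if the oracle accepts all boxes that contain $\mu_h$ and have no side longer than $\rho_h$. The policy does not know $\rho_h$.

For a record horizon $T_{\rm conf}$, put
$$
\Lambda=\log(2|E|T_{\rm conf}^2/\delta),\qquad r(n)=\sigma\sqrt{2\Lambda/n}.
$$
An edge has a *complete prefix* of length $n$ when the first $n$ evaluations issued in its lifetime have all reported. The prefix gives an interval of radius $r(n)$ around its average. The *evidence box* intersects these intervals with $[-1,1]$, edge by edge.

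**Lemma 1 (Sun et al., 2026, T-Prefix).** Suppose evaluations are chosen before their rewards and delays are seen, and all lifetime indices and prefix lengths are at most $T_{\rm conf}$. Then there is an event $\mathcal G$ of probability at least $1-\delta$ on which every complete-prefix interval contains its mean.

Define
$$
q_h=\max\{1,\lceil8\sigma^2\Lambda/\rho_h^2\rceil\},\qquad b_h=2^{\lceil\log_2q_h\rceil}.
$$
On $\mathcal G$, the oracle accepts once every edge has a complete prefix of length at least $b_h$. Like Sun et al., we assume $b_h\le T_{\rm conf}$. The time $\tau_h^{\rm cert}$ counts rounds until acceptance. The time $\tau_h^{\rm ready}$ also waits for all issued evaluations to report.

## 5 Lookahead residual repair

**Residual demands.** For an edge vector $x\ge0$ and a participant $v$, write $x(v)=\sum_{e\ni v}x(e)$. The *endpoint load* is $\mathsf L(x)=\max_vx(v)$. It is monotone, positively homogeneous, and subadditive.

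**Lemma 2 (Kőnig, 1916).** An integer demand $x$ can be issued in $\mathsf L(x)$ rounds.

Let $m_e$ be the valid count inherited by repair $h$. Put $D(z)=([z-m_e]_+)_e$ and $D_h=D(b_h)$. For $k\ge0$ define
$$
X_k=D(2^k),\qquad x_k=X_k-X_{k-1},\qquad L_k=\mathsf L(X_k),\qquad \ell_k=L_k-L_{k-1},
$$
where terms with negative indices are zero. We call $x_k$ the demand of *class* $k$. Since $X_{k+1}\ge2X_k$, we have $L_{k+1}\ge2L_k$.

**The lookahead program.** Divide time into phases $0,\ldots,J$ with capacities $C_j$. Let the edge vector $x_{k,j}\ge0$ be the part of class $k$ issued in phase $j\le k$. We require
$$
\sum_{j=0}^kx_{k,j}=x_k\quad(0\le k\le J),\qquad
\sum_{k=j}^Jx_{k,j}(v)\le C_j\quad(\text{all }v,\ 0\le j\le J).\tag{2}
$$
RLR corresponds to $x_{k,k}=x_k$.

**Theorem 1 (Five-quarters feasibility).** For every graph, history, and $J$, system (2) has a real solution with $C_j=\frac54\ell_j$.

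Appendix A proves this by duality. Each endpoint pays for a set of phases, and we split every unit of demand between its two endpoints according to the fraction of elapsed time each has paid for. We then show that no endpoint is charged more than $5/4$ times its payment. The key fact is that an edge's demand at least doubles from one class to the next, which limits how much new demand a busy endpoint can acquire.

**From fractions to rounds.** Fix a lookahead depth $w\in\{1,2,\ldots,\infty\}$ and set
$$
\Phi_k=\min\{\tfrac54L_k,\ 2^k\Delta_E\},\qquad C_j=\Phi_j-\Phi_{j-1}+\Phi_{j-w-1}.\tag{3}
$$
For $w=\infty$, both the last term and $2^{-w}$ are read as zero. Let $Q_j=\lceil C_j\rceil+3$ if $L_j>0$, and let $Q_j=0$ otherwise.

**Lemma 3 (Integer plan).** System (2) with capacities $Q_j$ has an integer solution in which $x_{k,j}=0$ whenever $k>j+w$. Such a solution can be computed in polynomial time.

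> **Algorithm 1: Lookahead residual repair (LRR) with depth $w$**
>
> 1. Reset the notified edges and query the oracle. Stop if it accepts.
> 2. Compute the plan of Lemma 3 with $J=\lfloor\log_2T_{\rm conf}\rfloor$.
> 3. By Lemma 2, split the demand of phase $j$ into $Q_j$ matchings, some possibly empty.
> 4. Issue these matchings in order, without pausing between phases. If they run out, wait.
> 5. After every round, query the oracle on the evidence box. At the first acceptance, stop issuing, serve the certified matching, and collect the pending reports.

**Repair time and lifetime accounting.** Let $S_h$ be the number of $k\le\log_2b_h$ with $L_k>0$. It is zero if $D_h=0$. Otherwise it is at most $1+\log_2\min\{b_h,\mathsf L(D_h)\}$.

**Theorem 2 (Residual-load bound with coefficient $5/4$).** On $\mathcal G$, LRR outputs $\mathrm{DA}(\mu_h)$, and
$$
\tau_h^{\rm cert}\le(1+2^{-w})\min\Big\{\frac54\mathsf L(D_h),\ b_h\Delta_E\Big\}+4S_h+d,\qquad
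\tau_h^{\rm ready}\le\tau_h^{\rm cert}+d.\tag{4}
$$
Consider a lifetime $g$ of edge $e$ with initial count $n^0_{e,g}$, and let $b^{\max}_{e,g}$ be the largest $b_h$ among its repairs. For finite $w$, the number of new evaluations in that lifetime is at most
$$
\big[2^{w+1}(b_{e,g}^{\max}+d)-n^0_{e,g}\big]_+.\tag{5}
$$

With $w=\infty$, the coefficient is $5/4$ and certification pays the delay once. Since $c_b\ge3/2$ for $b\ge2$, we have $\frac54\mathsf L(D_h)+4S_h\le c_{b_h}\mathsf L(D_h)$ whenever $b_h\ge2$ and $\mathsf L(D_h)\ge128$. A second plan avoids the rounding term.

**Proposition 1 (No rounding term).** Steps 2 and 3 can be replaced by another plan for which, on $\mathcal G$,
$$
\tau_h^{\rm cert}\le\min\{L_k+L_{k-1},\ b_h\Delta_E\}+d,\qquad k=\log_2b_h.
$$

Here $L_k+L_{k-1}\le\min\{3/2,c_{b_h}\}\,\mathsf L(D_h)$, so this bound never exceeds (1).

### 5.1 A matching lower bound

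A *certificate policy* accesses the oracle only through its answers on the policy's evidence boxes. It may otherwise be adaptive, randomized, and computationally unbounded. RLR, RLR-P, and LRR are certificate policies.

**Theorem 3 (Optimality of $5/4$).** For every $n\ge1$ there is a market with the following property. For all integers $s,d\ge0$, there are a history, a value $\sigma>0$, and $n$ sound oracles with resolution radii such that $\mathcal G$ holds surely. Every certificate policy has, for at least one of these oracles,
$$
\mathbb E\,\tau_h^{\rm cert}\ge\frac{15n}{12n+4}\,\mathsf L(D_h)+d,\qquad \mathsf L(D_h)\ge b_h\ge2^s.
$$

The fraction tends to $5/4$ as $n\to\infty$. Letting $s\to\infty$ shows that no additive $o(\mathsf L(D_h))$ term permits a smaller coefficient. Thus $5/4$ is the optimal constant.

## 6 Limitations

Optimality here refers to the residual-load benchmark and the certificate interface. We do not address the separate question, raised by Sun et al., of statistically optimal allocations in general markets.

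Lookahead costs samples. Bound (5) is weaker than their lifetime bound $[b^{\max}_{e,g}-n^0_{e,g}]_+$. Some overshoot is necessary: a plan that never samples past an unfinished target runs the classes one after another, and they show that $c_b$ is sharp for such plans. We do not know whether the term $4S_h$ can be replaced by a constant.

## 7 Conclusion

Not knowing the sufficient dyadic count costs a worst-case factor of exactly $5/4$ in residual endpoint load, up to lower-order terms. One plan, computed from the retained counts, attains this factor for every target and pays the reporting delay once before certification.

## Appendix A. Proof of Theorem 1

### A.1 Reduction to doubling sequences

Call a sequence of nonnegative edge vectors $(x_k)_{k\ge0}$ *doubling* if $x_0\ne0$ and $x_k\ge2x_{k-1}$ for all $k\ge1$. For such a sequence, define $X_k=\sum_{j\le k}x_j$, and define $L_k$ and $\ell_k$ as before.

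It suffices to prove Theorem 1 for doubling sequences. To see this, fix an integer $s\ge0$ and put $\tilde x_k=D(2^k)-D(2^{k-1})$ for $k\ge-s$. The entry $\tilde x_k(e)$ is the length of $[2^{k-1},2^k]\cap[m_e,\infty)$. Multiplication by two maps this set into the next one. So the sequence is doubling once leading zero vectors are dropped and the indices are shifted.

Take a solution for this sequence through class $J$. Merge all classes of index at most $0$, and merge all phases of index at most $0$. The result solves (2) for the cumulative demands $D(2^k)-D(2^{-s-1})$ and their loads. These data converge to $X_k$ and $L_k$ as $s\to\infty$. The solutions are bounded, and any limit point solves the required system.

From now on the sequence is doubling. Put $f_i=x_i-2x_{i-1}\ge0$. Then
$$
x_k=\sum_{i\le k}2^{k-i}f_i,\qquad X_k=\sum_{i\le k}(2^{k-i+1}-1)f_i.\tag{6}
$$
The inequality $3X_{k-1}\le X_k+2X_{k-2}$ gives $3L_{k-1}\le L_k+2L_{k-2}$. Hence
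$$
\ell_k\ge2\ell_{k-1},\qquad\text{and so}\qquad\ell_k>L_{k-1}.\tag{7}
$$

### A.2 Sharing functions and duality

On $[0,\frac12]$ define
$$
\varphi(t)=\tfrac54t^2+\tfrac12t-\tfrac1{10},\qquad y(t)=[\varphi(t)]_+,\qquad\theta(t)=[\tfrac52t-1]_+.
$$
The function $y$ is convex and nondecreasing, and it vanishes on $[0,\frac17]$. Since $y(\frac12)=\frac{37}{80}$, convexity gives $y(t)\le t$. We also use
$$
y(2t)\ge3y(t)\ \ (t\le\tfrac14),\qquad
\varphi(t)\le t(3t-\tfrac13),\qquad
\varphi(t)\ge\tfrac32t-\tfrac3{10}.\tag{8}
$$
These follow, in order, from the nonnegativity of $\frac54t^2-\frac12t+\frac15$, of $\frac74t^2-\frac56t+\frac1{10}$, and of $\frac54(t-\frac25)^2$.

On $[0,\frac12)$ set $\gamma_0=y$, $\gamma_1=\theta$, and $\gamma_a=0$ for $a\ge2$. Extend these functions to $[0,1]$ by
$$
\gamma_a(t)+\gamma_a(1-t)=2^a.\tag{9}
$$
Each $\gamma_a$ is nonnegative and nondecreasing.

For a finite set $P$ of phases, define
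$$
\pi_k(P)=\frac1{L_k}\sum_{j\in P,\ j\le k}\ell_j,\qquad
G_i(P)=\sum_{k\ge i}\gamma_{k-i}(\pi_k(P)).
$$
By (7), $\pi_k(P)>\frac12$ if $k\in P$, and $\pi_k(P)<\frac12$ otherwise.

**Lemma 4 (Endpoint budget).** For every participant $v$ and every finite $P$,
$$
\sum_if_i(v)\,G_i(P)\le\frac54\sum_{j\in P}\ell_j.
$$

*Proof of Theorem 1 from Lemma 4.* By Farkas' lemma, (2) is feasible if all prices $\lambda_{v,j}\ge0$ satisfy
$$
\sum_{e=uv}\sum_{k\le J}x_k(e)\min_{j\le k}(\lambda_{u,j}+\lambda_{v,j})\le\frac54\sum_v\sum_{j\le J}\ell_j\lambda_{v,j}.\tag{10}
$$
For $t>0$ let $P_v(t)=\{j\le J:\lambda_{v,j}\ge t\}$. Fix $e=uv$ and $k\le J$, and let $\lambda^*$ be the corresponding minimum in (10).

For $0<t<\lambda^*$, the sets $P_u(t)$ and $P_v(\lambda^*-t)$ together cover $\{0,\ldots,k\}$. Their values of $\pi_k$ therefore sum to at least one. Monotonicity and (9) give, for $i\le k$,
$$
2^{k-i}\lambda^*\le\int_0^\infty\Big[\gamma_{k-i}\big(\pi_k(P_u(t))\big)+\gamma_{k-i}\big(\pi_k(P_v(t))\big)\Big]dt.
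$$
Multiply by $f_i(e)$ and sum over $e$ and $i\le k\le J$. By (6) and Lemma 4, the left side of (10) is at most
$$
\sum_v\int_0^\infty\sum_if_i(v)G_i(P_v(t))\,dt
\le\frac54\sum_v\int_0^\infty\sum_{j\in P_v(t)}\ell_j\,dt.
$$
The last expression is the right side of (10). ∎

### A.3 Proof of Lemma 4

The case $P=\emptyset$ is trivial. Otherwise let $n=\max P$, drop $P$ from the notation, and put
$$
\eta_k=1-\pi_k,\qquad\pi=\pi_n,\qquad\eta=\eta_n<\tfrac12,\qquad
\kappa_1=\frac{L_{n+1}}{L_n},\qquad\kappa_2=\frac{L_{n+2}}{L_n}.
$$
By (7), $\kappa_1\ge2$ and $\kappa_2\ge3\kappa_1-2\ge2\kappa_1$. Let $y_1=y(\pi/\kappa_1)$ and $y_2=y(\pi/\kappa_2)$. Note that $y_2>0$ forces $\kappa_2<7$.

**Step 1: three multipliers.** Define
$$
\alpha_2=y_2,\qquad\alpha_1=y_1-3y_2,\qquad\alpha_0=\tfrac54\pi-\alpha_1\kappa_1-\alpha_2\kappa_2.
$$
By (8), $\alpha_1\ge0$. For $\alpha_0$, write $\alpha_1\kappa_1+\alpha_2\kappa_2=y_1\kappa_1+y_2(\kappa_2-3\kappa_1)$. The first term is at most $\pi$. The second is at most $y_2\le\pi/4$, because $\kappa_2-3\kappa_1<1$ when $y_2>0$. Hence $\alpha_0\ge0$.

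We will prove that, for every $i\ge0$,
$$
G_i\le\sum_{j=0}^2\alpha_j\,[2^{n+j-i+1}-1]_+.\tag{11}
$$
This implies the lemma, since (6) then gives
$$
\sum_if_i(v)G_i\le\sum_{j=0}^2\alpha_jX_{n+j}(v)\le\sum_{j=0}^2\alpha_jL_{n+j}=\tfrac54\pi L_n.
$$

We have $\pi_{n+2}\le\frac14$, and $\pi_k\le\frac18$ for $k\ge n+3$. Thus $G_{n+1}=y_1$, $G_{n+2}=y_2$, and $G_i=0$ for $i\ge n+3$. So (11) holds with equality for $i>n$.

For $i\le n$, put $\nu=2^{n-i+1}-1$ and $\beta=2+1/\nu$. The right side of (11) is $\alpha_0\nu+\alpha_1(2\nu+1)+\alpha_2(4\nu+3)$. Therefore (11) reads
$$
G_i\le\nu(\tfrac54\pi-H),\tag{12}
$$
where
$$
H=\alpha_1(\kappa_1-\beta)+\alpha_2(\kappa_2-3\beta+2)=y_1(\kappa_1-\beta)+y_2(\kappa_2-3\kappa_1+2).
$$

**Step 2: removing the second future phase.** We claim that
$$
H\le\Psi(\beta):=\sup_{0<t\le1/2}(\pi/t-\beta)\,y(t).\tag{13}
$$
This is immediate if $y_2=0$. Otherwise $z^*=(\kappa_2+2)/3$ lies in $[\kappa_1,3)$. On $[\kappa_1,z^*]$ we have $y(\pi/z)=\varphi(\pi/z)$. Define $\psi(z)=(z-\beta)\varphi(\pi/z)$ on this interval. Then
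$$
H=\psi(\kappa_1)+3y_2(z^*-\kappa_1),\qquad\psi(z^*)\le\Psi(\beta).
$$
It therefore suffices to show that $\psi'\ge3y_2$.

Put $\epsilon=1-2/z\in[0,\frac13]$, $s=\pi/(3z-2)$, and $t=\pi/z=(2+\epsilon)s$. Then $\varphi(s)\ge y_2$ and $s\le(1-\epsilon)/4$. Since $\beta\ge2$,
$$
\begin{aligned}
\psi'(z)-3\varphi(s)&\ge\varphi(t)-\epsilon t\varphi'(t)-3\varphi(s)\\
&=\tfrac15-\tfrac s2(1+\epsilon+\epsilon^2)+\tfrac54s^2(1-4\epsilon-7\epsilon^2-2\epsilon^3)\\
&\ge\tfrac15-\tfrac18(1-\epsilon^3)-\tfrac5{16}\epsilon(1-\epsilon)^2\\
&\ge\tfrac15-\tfrac18-\tfrac5{108}>0.
\end{aligned}
$$
Here we used $7\epsilon^2+2\epsilon^3\le1$ and $\epsilon(1-\epsilon)^2\le\frac4{27}$. This proves (13).

**Step 3: the index $i=n$.** Here $\nu=1$, $\beta=3$, and $G_n=1-y(\eta)+\theta(\pi/\kappa_1)$.

If $\theta(\pi/\kappa_1)>0$, then $\kappa_1<\frac52$, so $H=\alpha_1(\kappa_1-3)+\alpha_2(\kappa_2-7)\le0$. Also $G_n\le5\pi/(2\kappa_1)\le\frac54\pi$. Thus (12) holds.

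Otherwise $G_n\le1-\varphi(\eta)$, and by (13) it suffices to prove
$$
\Psi(3)\le\tfrac54\pi-1+\varphi(\eta)=\tfrac54\eta^2-\tfrac34\eta+\tfrac3{20}.
$$
The right side is positive. So we need only consider $t$ with $y(t)=\varphi(t)>0$, and such $t$ exceed $\frac17$. With $p=5t-1>-\frac27$ and $q=5\eta-1$, expansion gives
$$
\begin{aligned}
&100\Big[t\big(\tfrac54\eta^2-\tfrac34\eta+\tfrac3{20}\big)-(1-\eta-3t)\varphi(t)\Big]\\
&\qquad=(1+p)(1-q+q^2)-(1-q-3p)(1+4p+p^2)\\
&\qquad=(1+p)q^2+(3+p)pq+(11+3p)p^2.
\end{aligned}
$$
This is nonnegative, because $1+p>0$ and
$$
4(1+p)(11+3p)-(3+p)^2=35+50p+11p^2>0.
$$

**Step 4: the indices $i<n$.** Terms of $G_i$ with $k>n$ vanish, since $k-i\ge2$ and $\pi_k<\frac12$. By (9),
$$
G_i=\nu-W,\qquad W:=\sum_{k=i}^n\gamma_{k-i}(\eta_k).
$$
By (12) and (13), it suffices to show that $W\ge\nu\big(\frac54\eta-\frac14+\Psi(\beta)\big)$.

For $\beta'\in[2,3]$, the second inequality in (8) gives
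$$
\Psi(\beta')\le\max_t\,(\pi-\beta't)(3t-\tfrac13)=\frac{(9\pi-\beta')^2}{108\beta'}.
$$
The function $\Psi$ is convex and $\nu\ge3$, so $\nu\Psi(2+1/\nu)\le3\Psi(\frac73)+(\nu-3)\Psi(2)$. Substituting $\pi=1-\eta$ yields
$$
3\big(\tfrac54\eta-\tfrac14+\Psi(\tfrac73)\big)\le\tfrac{27}{28}\eta^2+\tfrac{65}{28}\eta-\tfrac{167}{756}\le A(\eta):=\eta^2+\tfrac73\eta-\tfrac{11}{50},
$$
$$
\tfrac54\eta-\tfrac14+\Psi(2)\le B(\eta):=\tfrac38\eta^2+\tfrac23\eta-\tfrac5{216}.
$$
It remains to prove
$$
W\ge R(\eta):=A(\eta)+(\nu-3)B(\eta).\tag{14}
$$
The function $R$ is convex and increasing on $[0,\frac12]$. An affine function therefore dominates it on an interval if it does so at the two ends. We use the following upper bounds.

| $\eta$ | $0$ | $1/4$ | $1/3$ | $1/2$ |
|---|---|---|---|---|
| $A(\eta)\le$ | $-0.22$ | $0.426$ | $0.669$ | $1.197$ |
| $B(\eta)\le$ | $-0.023$ | $0.167$ | $0.241$ | $0.404$ |

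In particular, $R(0)\le-\frac3{10}$ when $\nu\ge7$.

*Case 1: $P$ contains all of $i+1,\ldots,n$.* Put $\xi=2^{n-i}\eta$. The product $\eta_kL_k$ is constant for $i\le k\le n$, and $L_k$ at least doubles at each step. Hence $\xi\le\eta_i\le1$ and $\xi/2\le\eta_{i+1}$. It follows that
$$
W\ge\gamma_0(\xi)+\theta(\xi/2)\ge\tfrac32\xi-\tfrac3{10}=\tfrac34(\nu+1)\eta-\tfrac3{10}.\tag{15}
$$
For $\xi\le\frac12$, the second inequality follows from (8). For $\xi>\frac12$, the middle expression is $1-y(1-\xi)+[\frac54\xi-1]_+$. This function is concave on each of $[\frac12,\frac45]$ and $[\frac45,1]$. Its values at $\frac12,\frac45,1$ are $0.5375,\ 0.95,\ 1.25$, which exceed the required $0.45,\ 0.9,\ 1.2$.

There are three subcases.

- If $\nu\ge7$, then $\eta\le\frac14$. The bound (15) dominates $R$ at $0$. At $\frac14$ it equals $0.45+\frac3{16}(\nu-3)\ge R(\frac14)$.
- If $\nu=3$ and $\eta\ge\frac14$, then $R=A$. The bound (15) equals $0.45$ at $\frac14$ and $1.2$ at $\frac12$, so it dominates $A$.
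- If $\nu=3$ and $\eta\le\frac14$, then $W\ge\varphi(2\eta)=A(\eta)+4(\eta-\frac16)^2+\frac2{225}$.

*Case 2: some phase strictly between $i$ and $n$ is missing from $P$.* Then $\nu\ge7$. For $i<l\le n$, let
$$
U_l=\sum_{l\le j\le n,\ j\notin P}2^{j-i},\qquad U=U_{i+1}\ge2.
$$

We first bound $W$ from below, term by term.

- Each $k\notin P$ with $i+2\le k\le n$ contributes $2^{k-i}$.
- If $i+1\notin P$, then $\pi_{i+1}\le\pi_i/2$. This phase contributes $2-\theta(\pi_{i+1})\ge2-[\frac14-\frac54\eta_i]_+$.
- The term $k=i$ is $\gamma_0(\eta_i)\ge[\frac54\eta_i-\frac14]_+$. For $\eta_i<\frac12$ this follows from (8). Otherwise it follows from $\gamma_0(\eta_i)\ge\eta_i$.

Adding these contributions gives
$$
W\ge U+\tfrac54\eta_i-\tfrac14.\tag{16}
$$

Next we bound $\eta$ from above. Put $F_l=2^{i-l}(\ell_l-2\ell_{l-1})\ge0$, so that $\ell_j=2^{j-i}\big(\ell_i+\sum_{i<l\le j}F_l\big)$ for $j>i$. Then
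$$
\eta=\frac{\eta_iL_i+U\ell_i+\sum_{l=i+1}^nF_lU_l}{L_i+(\nu-1)\ell_i+\sum_{l=i+1}^nF_l(\nu+1-2^{l-i})}.
$$
A ratio of sums is at most the largest ratio of corresponding terms. Since $1\le L_i/\ell_i\le2$, it follows that $\eta$ is at most one of
$$
\frac{U+\eta_i}{\nu},\qquad\frac{U+2\eta_i}{\nu+1},\qquad\frac{U_l}{\nu+1-2^{l-i}}\quad(i<l\le n).
$$
The last ratio is at most $\frac87U/(\nu+1)$ for $l\le n-2$, and it is zero for $l=n$. For $l=n-1$, it is $\frac13$ if $n-1\notin P$ and zero otherwise.

Using $\nu\ge7$ and $U\ge2\ge2\eta_i$, we conclude that at least one of the following holds:

(a) $\frac{13}{16}(\nu+1)\eta\le U+\frac54\eta_i$;

(b) $n-1\notin P$ and $\eta\le\frac13$.

Under (a), inequality (16) gives $W\ge\frac{13}{16}(\nu+1)\eta-\frac14$. This affine bound dominates $R$ at $0$. At $\frac12$ it equals $\frac{11}8+\frac{13}{32}(\nu-3)\ge R(\frac12)$.

Under (b), we have $U\ge(\nu+1)/4$. So (16) gives $W\ge\nu/4\ge R(\frac13)\ge R(\eta)$.

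This proves (14), and hence (11) and the lemma. ∎

## Appendix B. Proofs for lookahead residual repair

### B.1 Proof of Lemma 3

**A real solution.** The ratio $L_k/2^k$ is nondecreasing. So the indices $k\le J$ with $\frac54L_k\le2^k\Delta_E$ form an initial segment, possibly empty. Apply Theorem 1 to this segment, and put each later class entirely in its own phase.

For such a later class $k\ge1$, we have $\mathsf L(x_k)\le2^{k-1}\Delta_E\le\Phi_k-\Phi_{k-1}$. If class $0$ is outside the segment, then $\mathsf L(x_0)\le\Delta_E=\Phi_0$. Thus (2) is feasible with capacities $\Phi_j-\Phi_{j-1}$.

Now move to phase $k$ all demand of class $k$ that lies in phases $j\le k-w-1$. This demand has load at most $\Phi_{k-w-1}$. The result respects the depth $w$ and the capacities (3). Such a solution can therefore be found by linear programming, with $O(|E|(J+1)^2)$ variables.

**Rounding.** Freeze each variable as soon as it is an integer, and suppose $n\ge1$ variables are unfrozen.

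Each variable lies in one equality of (2). An equality containing an unfrozen variable contains at least two, since its right side is an integer. So at most $n/2$ equalities involve unfrozen variables. Each variable also lies in two capacity sums, so at most $2n/5$ of those sums contain five or more unfrozen variables.

As $n/2+2n/5<n$, some nonzero direction on the unfrozen variables preserves all these equalities and sums. Move along it until a variable first becomes an integer, and repeat.

Each variable stays between the floor and ceiling of its initial value. A capacity sum is unchanged until it has at most four unfrozen variables, and afterwards it grows by less than $4$. Its final integer value is thus at most $\lceil C_j\rceil+3$. If $L_j=0$, then $C_j=0$ and phase $j$ stays empty. ∎

### B.2 Proof of Theorem 2

The plan is fixed before its rewards are seen, and it raises no count beyond $2^J\le T_{\rm conf}$. So Lemma 1 applies, and soundness makes the output correct on $\mathcal G$. If $D_h=0$, the initial query accepts and nothing is issued. Assume now that $D_h\ne0$.

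**Time.** Let $k=\log_2b_h$ and $T=\sum_{j\le k}Q_j$. All of $X_k$ is planned within the first $T$ rounds. If the oracle has not accepted earlier, every edge has a complete prefix of length at least $b_h$ by the end of round $T+d$. It accepts then.

Since $\Phi_{j+1}\ge2\Phi_j$,
$$
T\le\Phi_k+\sum_{j\le k}\Phi_{j-w-1}+4S_h\le(1+2^{-w})\Phi_k+4S_h.
$$
Pending evaluations report within $d$ rounds of acceptance. This proves (4).

**Samples.** Let $j>k$. A participant attaining $L_{j-1}>0$ has an edge with $m_e<2^{j-1}$, so $\ell_j\ge2^{j-1}$. Therefore
$$
Q_j\ge\Phi_j-\Phi_{j-1}\ge\min\{\tfrac54\ell_j,\ 2^{j-1}\Delta_E\}\ge2^{j-1}.
$$
At least $T+2^{j-1}-b_h$ rounds thus precede phase $j$. Issuing stops by round $T+d$, so every phase $j$ that is entered satisfies $2^j\le2(b_h+d)$.

Through phase $j$, only classes up to $j+w$ are issued. The repair therefore leaves edge $e$ with count at most $\max\{m_e,\,2^{w+1}(b_h+d)\}$. Induction over the repairs in a lifetime gives (5). ∎

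### B.3 Proof of Proposition 1

Borodin et al. (1997) prove the following. If every edge $uv$ of a bipartite multigraph has a list of at least $\max\{\deg u,\deg v\}$ colors, then there is a proper edge coloring from these lists.

Let $T_k=\min\{L_k+L_{k-1},\,2^k\Delta_E\}$, which is nondecreasing in $k$. We place $X_k$ within rounds $1,\ldots,T_k$ by induction, never moving an earlier class. Lemma 2 handles $k=0$.

If $T_k=2^k\Delta_E$, append $x_k$ after round $T_{k-1}\le2^{k-1}\Delta_E$. This takes at most $2^{k-1}\Delta_E$ rounds.

Otherwise, give each unit of $x_k$ on $uv$ the list of rounds up to $T_k$ in which both $u$ and $v$ are free. This list has size at least
$$
L_k+L_{k-1}-X_{k-1}(u)-X_{k-1}(v)\ge\max\{x_k(u),x_k(v)\},
$$
so the cited theorem places class $k$. Certification follows as in Appendix B.2. ∎

## Appendix C. Proof of Theorem 3

**Market and history.** Take layers $V_0,\ldots,V_n$ with $|V_k|=2^{3n-2k}$. Even layers are requesters and odd layers are providers. Add isolated providers so that $K\ge N$, and fix any priorities.

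For $1\le k\le n$, join $V_k$ to $V_{k-1}$ by disjoint complete bipartite graphs that cover both layers. Each has $2^k$ vertices in $V_k$ and $2^{k+2}$ in $V_{k-1}$. Call this edge set $E_k$. Put $z_k=2^{k+s}$, and give every edge of $E_k$ the history count $z_{k-1}$.

Let $\Gamma_k=2^{2k+s+1}$. A vertex of $V_k$ has no deficit at targets up to $z_{k-1}$. At target $z_{k+j}$ with $j\ge0$, its load is at most
$$
(2^{j+1}-1)\Gamma_k+(2^j-1)\Gamma_k\le4^j\Gamma_k=\Gamma_{k+j}.
$$
The two terms come from $E_k$ and $E_{k+1}$. For $j=0$ and $k\ge1$, the load equals $\Gamma_k$. Hence $\mathsf L(D(z_k))=\Gamma_k$ for $1\le k\le n$. The total deficit of $E_k$ at target $z_k$ is $M:=|V_k|\Gamma_k$, which does not depend on $k$.

**Oracles.** Let every reward equal $-\frac12$ and every delay equal $d$. Take $T_{\rm conf}\ge z_n$, and choose $\sigma>0$ with $r(1)<\frac14$. Assumption 1 holds, and $\mathcal G$ is sure.

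For $1\le k\le n$, oracle $O_k$ returns the empty matching if all upper endpoints are negative and all widths are at most $2r(z_k)$. It declines otherwise. It is sound and has resolution radius $2r(z_k)$. This gives $b_h=z_k$ and $\mathsf L(D_h)=\Gamma_k\ge z_k$.

Run the policy against an oracle that always declines. Let $T_k$ be the first round by which every edge has count at least $z_k$, including history and pending evaluations, and set $T_0=0$. With the same random bits, the run against $O_k$ is identical until acceptance. Acceptance needs $z_k$ reported observations on every edge, so $\tau_h^{\rm cert}\ge T_k+d$ against $O_k$. We may assume that $T_n$ is almost surely finite, since otherwise $O_n$ proves the claim.

**Counting.** By round $T_k$, at least $M$ evaluations have been issued on $E_k$. Consider one issued during $(T_{j-1},T_j]$, where $1\le j\le k$. Charge it to its endpoint in $V_k$ if $k-j$ is even, and to its endpoint in $V_{k-1}$ otherwise.

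During $(T_{j-1},T_j]$, only vertices of $V_j\cup V_{j+2}\cup\cdots$ are charged. There are at most $\frac{16}{15}|V_j|$ of them, and each is charged at most once per round. Therefore
$$
nM\le\frac{16}{15}\sum_{j=1}^n|V_j|(T_j-T_{j-1})
=\frac{16}{15}M\Big(\frac34\sum_{j=1}^{n-1}\frac{T_j}{\Gamma_j}+\frac{T_n}{\Gamma_n}\Big).
$$
The weights in parentheses sum to $(3n+1)/4$. Taking expectations, some $k$ satisfies
$$
\mathbb E\,T_k\ge\frac{15n}{12n+4}\,\Gamma_k,
$$
and oracle $O_k$ gives the stated bound. ∎
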